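# When One-Step Lookahead Squares the Approximation Error in Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief aggregation approximates the optimal cost function $J^*$ of a finite partially observable Markov decision problem (POMDP) by a function $\tilde J$, and then selects controls by one-step lookahead. The standard bound on the loss of this policy is linear in $\|\tilde J-J^*\|$. The interpretation of lookahead as a Newton step suggests a quadratic bound. We prove such bounds at a fixed initial belief, without smoothness or action-gap assumptions.

Take any POMDP with discount factor $\alpha$. Add to the control costs arbitrarily small, independent, uniformly distributed prices that repeat with a period $L$ such that $\alpha^L<1/2$. Almost surely, the loss in the perturbed problem is at most $K\|\tilde J-J^*\|^2$ for all $\tilde J$. With high probability, $K$ has a bound that does not involve the numbers of states and observations. With no periodic prices, the quadratic bound holds for almost every stage cost if $\alpha<1/2$. The same is true for every $\alpha$ in stopping and replacement problems, and when each observation identifies the state with probability at least $1/2$.

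The threshold $1/2$ is sharp. Whenever $\alpha^L>1/2$, there are dynamics and an open set of stage costs for which grid-based aggregation has a loss exponent arbitrarily close to one. Finally, under the conditions of our positive results and with positive transition probabilities, the classical interpolation lower bound converges at second order at the initial belief.

## 1. Introduction

This paper deals with a discounted POMDP that has states $1,\dots,n$, a finite control set $U$ with $|U|\ge2$, a finite observation set $Z$, and a discount factor $\alpha\in(0,1)$. Control $u$ moves the state from $i$ to $j$ with probability $p_{ij}(u)$, after which $z$ is observed with probability $p(z\,|\,j,u)$. We write $g(i,u)$ for the expected stage cost and view $g$ as a vector in $\mathbb R^{n|U|}$. "Almost every stage cost" refers to Lebesgue measure on this space.

For a belief $b$, let $\hat g(b,u)$ be the expected stage cost, $\hat p(z\,|\,b,u)$ the probability of observing $z$, and $F(b,u,z)$ the updated belief. The optimal cost function satisfies $J^*(b)=\min_uQ(b,u)$, where
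$$Q(b,u)=\hat g(b,u)+\alpha\sum_z\hat p(z\,|\,b,u)\,J^*\big(F(b,u,z)\big).$$
Given a bounded function $\tilde J$, define $\tilde Q$ by the same formula with $\tilde J$ in place of $J^*$. A *one-step lookahead policy* is any $\tilde\mu$ with $\tilde\mu(b)\in\arg\min_u\tilde Q(b,u)$. We fix an initial belief $b_0$ and study the *loss*
$$\mathcal L(\tilde\mu)=J_{\tilde\mu}(b_0)-J^*(b_0),$$
where $J_{\tilde\mu}$ is the cost function of $\tilde\mu$. With $\|\cdot\|$ the supremum norm over beliefs, the classical estimate [BT96] is
$$\mathcal L(\tilde\mu)\le\frac{2\alpha}{1-\alpha}\|\tilde J-J^*\|.\tag{1}$$

Li, Hammar, and Bertsekas [LHB25] construct $\tilde J$ by feature-based belief aggregation and bound $\|\tilde J-J^*\|$; see also [LB25]. They find that their bound is conservative, and that lookahead performs well even with very coarse aggregation. Bertsekas [Ber22] explains the general success of lookahead by viewing it as a step of Newton's method for Bellman's equation. This view predicts that the error is squared. We say that a POMDP has the *Newton property* at $b_0$ if there is a finite $K$ such that
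$$\mathcal L(\tilde\mu)\le K\|\tilde J-J^*\|^2\tag{2}$$
for every bounded $\tilde J$ and every associated lookahead policy.

Earlier results of this type rest on one of three hypotheses. The first is a finite, fully observed state space, where lookahead becomes exact once the error is small. The second is smoothness or curvature, as in [Kle68, PB79, SR04, DW24]. The third is an *action-gap* or *margin* condition, which postulates that near ties between controls are rare [Far11, HKU21].

None of these is available in a POMDP. Infinitely many beliefs are reachable, and they may accumulate on the boundaries between decision regions. Their distribution is atomic, and $J^*$ need not be differentiable. The performance guarantees that we know for belief discretization, from [Lov91] to the recent [KES26], are of first order. Quasipolynomial planning algorithms such as [GMR22, DJS26] address the separate question of how quickly a given accuracy can be reached.

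Our contributions are as follows.

1. We prove Eq. (2) for every POMDP and every $\alpha$, after a small random perturbation of the control costs with period $L$, provided $\alpha^L<1/2$. The constant is explicit and independent of $n$ and $|Z|$. Stopping, replacement, and bandit problems need no periodicity (Prop. 4 and Example 3.1).
2. For arbitrary dynamics and almost every stage cost, we show that Eq. (2) can fail in only one way. Two optimal policies must start with different controls and yet have identical discounted state-control frequencies. We also obtain Eq. (2) for almost every stage cost when $\alpha<1/2$, and in several classes with arbitrary $\alpha$ (Prop. 5).
3. We show that the threshold is sharp. If $\alpha^L>1/2$ and $\kappa>0$, the nearest-neighbor scheme of [LHB25] can lose at least a constant times $\|\tilde J-J^*\|^{1+\kappa}$, for suitable dynamics and all stage costs in an open set (Prop. 6).
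4. Under the conditions of items 1 or 2 and with positive transition probabilities, we show that the interpolation lower bound with mesh $h$ has error $O(h^2)$ at $b_0$. The known bound is $O(h)$ (Prop. 7).

The main idea is that a near tie at any stage forces curvature in $J^*(b_0)$, viewed as a concave function of the stage cost. A concave function with bounded slopes has only a limited amount of curvature.

This argument is related to the isolation lemma [MVV87], to its use in smoothed analysis [BV06, LS24], and to convexity proofs of generic uniqueness [Mañ96]. Those results isolate an optimal solution. Here a small number of parameters must control the gaps at infinitely many beliefs, whose distribution itself depends on the parameters. The quantity that links the two is essentially the marginal work of restless bandit theory [NM01].

**Example 1.1 (Treasure hunting).** We use a version of the running example of [LHB25]. Each of $N$ sites is empty, holds an undiscovered treasure, or has been cleared. The sites are initially independent. Searching a site has a cost and, if a treasure is present, collects it with a given probability. We represent termination by an additional control that does nothing. Example 3.2 gives a quadratic bound whose constant is linear in $N$, although the number of states is exponential in $N$.

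Section 2 relates the loss to near ties and to curvature. Section 3 proves the quadratic bounds, Section 4 gives the counterexample, and Section 5 returns to aggregation.

## 2. Lookahead, Near Ties, and Curvature

### 2.1 Occupation Vectors and Aggregation

A general policy $\pi$ is a map from finite observation sequences to controls. These policies form a compact set in the product topology. The *occupation vector* of $\pi$ from belief $b$ is
$$x(b,\pi)(i,u)=\sum_{t\ge0}\alpha^tP(i_t=i,\ u_t=u).$$
It is linear in $b$ and continuous in $(b,\pi)$. Showing the dependence on $g$, we have
$$J^*_g(b)=\min_\pi\,\langle g,x(b,\pi)\rangle.\tag{3}$$
The same formula, restricted to policies that start with $u$, gives $Q(b,u)$. Thus $J^*$ and $Q$ are concave in $g$, Lipschitz in $b$, and jointly continuous. A belief is *reachable* if it occurs with positive probability from $b_0$ under some policy.

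The aggregation scheme of [LHB25] assigns to each representative feature belief a footprint, which is the set of beliefs that give it positive weight. If $J^*$ varies by at most $\omega$ on each footprint, then [LHB25, Prop. 5]
$$\|\tilde J-J^*\|\le\frac{\omega}{1-\alpha}.\tag{4}$$

When the features are the states themselves, the scheme uses a finite set $\tilde B$ of beliefs and probability weights $\psi_{b\tilde b}$ with $\psi_{\tilde b\tilde b}=1$. The function $\tilde J$ is then the unique bounded solution of
$$\tilde J(b)=\sum_{\tilde b\in\tilde B}\psi_{b\tilde b}\min_u\tilde Q(\tilde b,u).\tag{5}$$
The scheme has *mesh* $h$ if $\psi_{b\tilde b}>0$ implies $\|\tilde b-b\|_\infty\le h$. In that case Eq. (4) gives $\|\tilde J-J^*\|=O(h)$.

In the *nearest-neighbor scheme of resolution* $\rho$, the set $\tilde B$ consists of the beliefs whose components are multiples of $1/\rho$. All weight goes to a nearest such belief in the maximum norm, so the mesh is at most $1/\rho$.

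### 2.2 The First Near Tie

Let $\Delta(b)$ be the difference between the two smallest of the numbers $Q(b,u)$, $u\in U$, counted with multiplicity. Follow an optimal policy from $b_0$, and define
$$\tau_\epsilon=\inf\{t\mid\Delta(b_t)\le\epsilon\},\qquad M(\epsilon)=E\{\alpha^{\tau_\epsilon}\},$$
with $\alpha^\infty=0$. Before stage $\tau_\epsilon$ the optimal control is unique, so $M$ does not depend on the choice of optimal policy.

**Proposition 1.** If $\epsilon\ge2\alpha\|\tilde J-J^*\|$, then every associated lookahead policy satisfies
$$\mathcal L(\tilde\mu)\le\frac{\epsilon M(\epsilon)}{1-\alpha}.$$

*Proof.* Since $|\tilde Q-Q|\le\epsilon/2$, we have $Q(b,\tilde\mu(b))-J^*(b)\le\epsilon$ for all $b$. In particular, $\tilde\mu(b)$ is optimal when $\Delta(b)>\epsilon$. Telescoping along the trajectory of $\tilde\mu$ gives
$$\mathcal L(\tilde\mu)=E\Big\{\sum_{t\ge0}\alpha^t\big(Q(b_t,\tilde\mu(b_t))-J^*(b_t)\big)\Big\}.\tag{6}$$
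This trajectory agrees with the optimal one until $\tau_\epsilon$. The differences in Eq. (6) vanish before that stage and are at most $\epsilon$ from then on. ∎

We say that the *margin property* holds if $\sup_{\epsilon>0}M(\epsilon)/\epsilon<\infty$. By Prop. 1, it implies the Newton property. This implication is a variant of the argument in [Far11, HKU21]. Our task is to prove the margin property.

Equation (6) also shows that the loss is always $o(\|\tilde J-J^*\|)$. For each $T$, only finitely many beliefs are reachable within $T$ stages, so the first $T$ terms vanish once the error is small. This observation gives no rate.

### 2.3 Curvature with Respect to the Stage Cost

For a direction $e\in\mathbb R^{n|U|}$ and $s>0$, define
$$D_e(b,s)=2J^*_g(b)-J^*_{g+se}(b)-J^*_{g-se}(b),\qquad K_e(g)=\sup_{s>0}\frac{D_e(b_0,s)}{s^2}.$$
By concavity, $D_e\ge0$. The function $K_e$ is lower semicontinuous, hence measurable.

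**Proposition 2.** Let $\mathcal E$ be a finite set of directions, and let $\epsilon,\gamma>0$. Suppose that at every reachable $b$ with $\Delta(b)\le\epsilon$ there are an optimal policy $\pi$, a policy $\pi'$ within $\epsilon$ of optimal, and $e\in\mathcal E$ such that
$$|\langle e,x(b,\pi)-x(b,\pi')\rangle|\ge\gamma.$$
Then
$$\epsilon M(\epsilon)\le\sum_{e\in\mathcal E}D_e(b_0,2\epsilon/\gamma)\le\frac{4\epsilon^2}{\gamma^2}\sum_{e\in\mathcal E}K_e(g).\tag{7}$$

*Proof.* Write $\tau=\tau_\epsilon$, and let $x^0$ be the occupation vector accumulated by the optimal policy before $\tau$. For another stage cost $g'$, consider following this policy until $\tau$ and then acting optimally for $g'$. This gives
$$J^*_{g'}(b_0)\le\langle g',x^0\rangle+E\{\alpha^\tau J^*_{g'}(b_\tau)\},$$
with equality when $g'=g$. The first term on the right is linear in $g'$, so
$$D_e(b_0,s)\ge E\{\alpha^\tau D_e(b_\tau,s)\}.\tag{8}$$

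Now let $b,\pi,\pi',e$ be as in the hypothesis. Of the two occupation vectors, let $x^-$ have the smaller inner product with $e$, and let $x^+$ be the other. By Eq. (3),
$$J^*_{g+se}(b)+J^*_{g-se}(b)\le\langle g+se,x^-\rangle+\langle g-se,x^+\rangle\le2J^*_g(b)+\epsilon-\gamma s.$$
With $s=2\epsilon/\gamma$ we obtain $D_e(b,s)\ge\epsilon$. Hence $\sum_eD_e(b_\tau,s)\ge\epsilon$ whenever $\tau<\infty$. Summing Eq. (8) over $e$ proves the result. ∎

We next bound the curvature on average.

**Proposition 3.** Suppose that $0\le\langle e,x(b_0,\pi)\rangle\le w$ for all $\pi$. Along any line $g=g^0+\xi e$, $\xi\in\mathbb R$, and for all $s,\Lambda>0$,
$$\int D_e(b_0,s)\,d\xi\le ws^2,\qquad \operatorname{Leb}\{\xi\mid K_e(g)>\Lambda\}\le\frac{2w}{\Lambda}.$$

*Proof.* The function $\xi\mapsto J^*_g(b_0)$ is concave with slopes in $[0,w]$. Its negative second derivative is therefore a measure $\nu$ of mass at most $w$, and
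$$D_e(b_0,s)=\int_0^s\nu\big((\xi-r,\xi+r)\big)\,dr.$$
Integrating over $\xi$ gives the first inequality.

The second is the Hardy–Littlewood argument. If $K_e(g)>\Lambda$, then $\xi$ lies in an open interval $I$ with $\nu(I)>\Lambda|I|$. Any compact set of such points has a finite cover by these intervals in which no point is covered more than twice. Its measure is thus at most $2w/\Lambda$. ∎

## 3. Analysis of the Lookahead Loss

Given a stationary optimal policy $\mu^*$, let $x(b,u)$ be the occupation vector obtained by applying $u$ at $b$ and following $\mu^*$ thereafter. The hypothesis of Prop. 2 holds for every $\epsilon$ if
$$\max_{e\in\mathcal E}\big|\langle e,x(b,\mu^*(b))-x(b,u')\rangle\big|\ge\gamma\quad\text{for all reachable }b\text{ and }u'\ne\mu^*(b).\tag{9}$$

### 3.1 Random Control Prices

An *observed feature* is a map $y$ from the states to a finite set $Y$ that is constant on the support of every reachable belief. A constant map is always an observed feature, and we call it *trivial*. Define
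$$w_{\bar y}=\sup_\pi\sum_{t\ge0}\alpha^tP_{b_0,\pi}\big(y(i_t)=\bar y\big),\qquad W=\sum_{\bar y\in Y}w_{\bar y},$$
$$R=\sup_{b\text{ reachable},\ \pi}\ \sum_{t\ge1}\alpha^tP_{b,\pi}\big(y(i_t)=y(i_0)\big).$$
Thus $R$ is the largest discounted number of returns to the current feature value. For the trivial feature, $W=1/(1-\alpha)$ and $R=\alpha/(1-\alpha)$.

We consider stage costs
$$g(i,u)=g^0(i,u)+\theta\big(y(i),u\big),\tag{10}$$
where the *prices* $\theta(\bar y,u)$ are independent and have densities bounded by $1/\sigma$. For example, they may be uniform on $[0,\sigma]$. The prices are drawn once and are known to the controller. Both $J^*$ and the loss refer to the resulting problem.

We treat three cases.

**(A) Rare returns.** We have $R<1$. Set $\gamma=1-R$.

**(B) Stopping and replacement.** The feature is trivial. For all controls $u$ except at most one, $p_{ij}(u)$ does not depend on $i$. Set $\gamma=1-\alpha$.

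**(C) Bandit problems.** The feature is trivial. The state has one component for each control, and the components are independent under $b_0$. Control $u$ changes only component $u$, and its transition, observation, and cost $g^0$ depend only on that component. Set $\gamma=1-\alpha$.

**Proposition 4.** Let the stage cost be given by Eq. (10), assume (A), (B), or (C), and put
$$C=\frac{16\,|U|\,W}{(1-\alpha)\gamma^2\sigma}.$$

(a) For each $\eta>0$, the supremum of $\mathcal L(\tilde\mu)$ over all $\tilde J$ with $\|\tilde J-J^*\|\le\eta$ is bounded by a random variable with mean at most $C\eta^2$.

(b) The margin property holds almost surely. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal L(\tilde\mu)\le\frac{4C\big(1+\ln(|U||Y|)\big)}{\delta}\,\|\tilde J-J^*\|^2$$
simultaneously for all bounded $\tilde J$ and all associated lookahead policies.

*Proof.* Let $\mathcal E$ consist of the price directions $e_{\bar y,u}$, where $e_{\bar y,u}(i,v)=1$ if $y(i)=\bar y$ and $v=u$, and is zero otherwise. For the trivial feature we write $e_u$. We first verify Eq. (9) for every value of the prices. Fix a reachable $b$, and let $u=\mu^*(b)$ and $u'\ne u$.

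In case (A), let $\bar y$ be the feature value at $b$. Then $\langle e_{\bar y,u},x(b,u)\rangle\ge1$, while $\langle e_{\bar y,u},x(b,u')\rangle\le R$.

In case (B), one of $u,u'$ has transition probabilities that do not depend on $i$. Call it $v$, and call the other $v'$. The number $A=\langle e_v,x(b,v)\rangle\ge1$ does not depend on $b$. After starting with $v'$, let $T\ge1$ be the first stage at which $v$ is used. Then
$$\langle e_v,x(b,v')\rangle=E\{\alpha^T\}A\le\alpha A,$$
so the difference is at least $1-\alpha$.

In case (C), the belief remains a product, and each marginal evolves only when its control is used. By Gittins' theorem [Git79], there are indices, each depending on one marginal, such that using the control with the largest index is optimal. Let $\mu^*$ be this policy, with ties broken in a fixed order.

Sample in advance the successive marginals of every component. Compare the run that starts with $u$ and the run that starts with $u'$. Let $n(t)$ and $n'(t)$ be the respective numbers of uses of $u'$ in the first $t$ stages. The controls other than $u'$ are used in the same relative order in both runs. Hence, if $n(t)=n'(t)$ for some $t\ge1$, the runs coincide from then on.

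The difference $n'(t)-n(t)$ equals one at $t=1$ and changes by at most one per stage, so it is never negative. Summation by parts gives
$$\langle e_{u'},x(b,u')-x(b,u)\rangle=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}E\{n'(t)-n(t)\}\ge1-\alpha.$$

Thus Eq. (9) holds in all three cases. If $\|\tilde J-J^*\|\le\eta$, Props. 1 and 2 with $\epsilon=2\eta$ give
$$\mathcal L(\tilde\mu)\le\frac1{1-\alpha}\sum_eD_e(b_0,4\eta/\gamma)\le\frac{16\eta^2}{(1-\alpha)\gamma^2}\sum_eK_e(g).\tag{11}$$
For $e=e_{\bar y,u}$, condition on all other prices and apply Prop. 3. We obtain
$$E\{D_e(b_0,s)\}\le\frac{w_{\bar y}s^2}{\sigma},\qquad P(K_e>\Lambda)\le\frac{a_e}{\Lambda},\quad\text{where }a_e=\frac{2w_{\bar y}}\sigma.$$
The first inequality proves (a). The second shows that every $K_e$ is finite almost surely, so Eq. (7) gives the margin property.

It remains to bound the sum of the $K_e$. Discard directions with $a_e=0$, for which $K_e=0$. Put $a=\sum_ea_e=2|U|W/\sigma$ and $l_e=\Lambda a_e/(2a)$, and define
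$$K'_e=\min\{K_e,\Lambda/2\}\,\mathbf 1\{K_e>l_e\}.$$
Since $\sum_el_e=\Lambda/2$, the inequality $\sum_eK_e>\Lambda$ implies $\sum_eK'_e\ge\Lambda/2$. Also,
$$E\{K'_e\}=l_eP(K_e>l_e)+\int_{l_e}^{\Lambda/2}P(K_e>r)\,dr\le a_e\big(1+\ln(a/a_e)\big).$$
We have $\sum_ea_e\ln(a/a_e)\le a\ln|\mathcal E|$, so Markov's inequality yields
$$P\Big(\sum_eK_e>\Lambda\Big)\le\frac{2a(1+\ln|\mathcal E|)}{\Lambda}.$$
Set the right side equal to $\delta$ and use Eq. (11). ∎

**Example 3.1 (Arbitrary POMDP with periodic prices).** Append to the state of any POMDP a clock that counts stages modulo $L$, and use the clock as the observed feature. Then
$$W=\frac1{1-\alpha},\qquad R=\frac{\alpha^L}{1-\alpha^L}.$$
Case (A) applies exactly when $\alpha^L<1/2$. With $L=\lceil(\ln3)/(1-\alpha)\rceil$ we have $\gamma\ge1/2$, and the bound in part (a) is at most
$$\frac{64\,|U|\,\eta^2}{(1-\alpha)^2\sigma}.$$
It involves neither $n$ nor $|Z|$, and it places no condition on the transitions, the observations, or $g^0$.

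**Example 3.2 (Treasure hunting, continued).** Example 1.1 falls under case (C). The prices are perturbations of the $N$ search costs and of the cost of doing nothing. For every $\alpha$, Prop. 4 holds with
$$C=\frac{16(N+1)}{(1-\alpha)^4\sigma}.$$

### 3.2 Almost Every Stage Cost

We now keep the state space fixed and vary the whole vector $g$. A *perfect tie* consists of a belief $b$ in the closure of the reachable beliefs, together with two policies that are optimal at $b$, start with different controls, and have the same occupation vector.

A pair $(u,z)$ is *regenerative* if $F(b,u,z)$ is the same belief $b_{uz}$ for all $b$ with $\hat p(z\,|\,b,u)>0$. An observation that identifies the state is an example.

**Proposition 5.** Fix the transition and observation probabilities, $\alpha$, and $b_0$. Outside a set of stage costs of measure zero, each of the following conditions implies the margin property, and hence the Newton property.

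(a) There is no perfect tie.

(b) Some observed feature has $R<1$. This holds in particular if $\alpha<1/2$.

(c) For all controls $u$ except at most one, $p_{ij}(u)$ does not depend on $i$.

(d) From every state and under every control $u$, the observation $z$ makes $(u,z)$ regenerative with probability at least $1/2$.

*Proof.* Let $\mathcal E$ be the set of coordinate vectors of $\mathbb R^{n|U|}$. By Prop. 3 and Fubini's theorem, $\sum_eK_e(g)<\infty$ for almost every $g$. Fix such a $g$.

Under (a), there is $\gamma>0$ with the following property. Any two policies that are within $\gamma$ of optimal at a reachable belief, and start with different controls, have occupation vectors at maximum-norm distance at least $\gamma$. Otherwise, counterexamples with $\gamma\to0$ would have a subsequence converging to a perfect tie, by compactness and continuity. Proposition 2 now bounds $M(\epsilon)/\epsilon$ for $\epsilon\le\gamma$. For larger $\epsilon$, use $M\le1$.

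For the other cases, note that $|\langle f,x-x'\rangle|\ge\gamma$ and $\|f\|_\infty\le2$ imply $\|x-x'\|_\infty\ge\gamma/(2n|U|)$. It therefore suffices to separate $x(b,\mu^*(b))$ from $x(b,u')$ by such a vector $f$, with $\gamma$ independent of $b$ and $u'$. Under (b) and (c), this was done in the proof of Prop. 4.

Under (d), fix a control $u$. Starting from $b$ with control $v$ and then following $\mu^*$, let $\Psi(b,v)$ be the expected discounted number of uses of $u$ before the first regenerative observation. Write $\Psi(b)=\Psi(b,\mu^*(b))$. Then $0\le\Psi\le2$, and
$$\Psi(b,u)\ge1,\qquad\Psi(b,v)\le\sum_{t\ge1}(\alpha/2)^t=\frac\alpha{2-\alpha}<1\quad\text{for }v\ne u.$$
Define
$$f(i,v)=\mathbf 1\{v=u\}-\alpha\sum_{z:\,(v,z)\text{ regenerative}}\hat p(z\,|\,i,v)\,\Psi(b_{vz}),$$
where $\hat p(z\,|\,i,v)$ refers to the belief concentrated at $i$. We have $\|f\|_\infty\le2$ and
$$\Psi(b,v)=\sum_ib(i)f(i,v)+\alpha\sum_z\hat p(z\,|\,b,v)\,\Psi\big(F(b,v,z)\big).$$
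This is the policy evaluation equation for $\mu^*$ with stage cost $f$. Hence $\Psi(b,v)=\langle f,x(b,v)\rangle$. At a given belief, taking $u$ to be the control chosen by $\mu^*$ gives the required separation. ∎

The exponent two cannot be increased, even for almost every stage cost.

**Example 3.3 (The exponent is sharp).** Let $\alpha<1/2$, $U=\{1,2\}$, and $N\ge2$. There is a hidden bit $s$, initially zero. At each stage, regardless of the control, one of two things happens with equal probability.

- A uniform digit $z\in\{0,\dots,N-1\}$ is drawn and observed. The new bit equals one with probability $(s+z)/N$.
- The system enters an observed decision phase, with the bit unchanged.

The phase and the last digit are part of the state. In the decision phase, control $u$ leads to an absorbing state $\bot_u$. The nominal costs of this decision are $s$ for control 1 and $1-s$ for control 2. All other nominal costs are zero.

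Let $q$ be the belief that $s=1$. A digit $z$ changes $q$ to $(q+z)/N$, so after $t$ digits $q$ is uniform on $\{0,N^{-t},\dots,1-N^{-t}\}$. For every stage cost near the nominal one, the difference $Q(q,2)-Q(q,1)$ in the decision phase is affine in $q$ and close to $1-2q$.

Take $\tilde J(b)=J^*(b)+\eta\,b(\bot_1)$ with $\eta$ small. Lookahead wrongly selects control 2 whenever the difference lies in $(\alpha\eta/2,\alpha\eta)$. This happens on an interval of values of $q$ of length at least $\alpha\eta/6$. For the least $t$ with $N^{-t}\le\alpha\eta/12$, Eq. (6) gives
$$\mathcal L(\tilde\mu)\ge\Big(\frac\alpha2\Big)^{t+1}\frac{\alpha\eta}{12}\cdot\frac{\alpha\eta}2\ge c\,\eta^{2+\kappa},\qquad\kappa=\frac{\ln(2/\alpha)}{\ln N},$$
where $c>0$ does not depend on $\eta$. The number $\kappa$ tends to zero as $N$ grows.

Starting directly inside that interval gives a loss of at least $\alpha\eta/2$. This is why the initial belief must be fixed in Eq. (2).

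## 4. Failure Above the Threshold

A finite, fully observed problem has the Newton property for every stage cost. We now show that partial observation can destroy it on an open set of stage costs.

**Proposition 6.** Let $L\ge1$ be an integer with $\alpha^L>1/2$, and let $\kappa\in(0,1)$. There are POMDP dynamics whose state contains a clock modulo $L$, an initial belief, and a nonempty open set of stage costs with the following property.

Let $\tilde J_\rho$ come from the nearest-neighbor scheme of resolution $\rho$, and let $\tilde\mu_\rho$ be any associated lookahead policy. For each cost in the open set there are $c_1,c_2>0$ such that
$$\|\tilde J_\rho-J^*\|\le\frac{c_1}\rho,\qquad\mathcal L(\tilde\mu_\rho)\ge\frac{c_2}{\rho^{1+\kappa}}$$
for all sufficiently large multiples $\rho$ of a fixed integer. In particular, the Newton property fails throughout the open set.

*Proof.* The first inequality follows from Eq. (4). For the second, we construct a perfect tie that survives all small changes of the stage cost, and a trajectory that approaches it rapidly. We first take $L=1$.

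*The system.* The positive root of
$$\beta+\beta^2+\dots+\beta^k=1\tag{12}$$
decreases to $1/2$ as $k$ grows. Choose $k\ge2$ so that $\beta<\alpha$, and choose $\lambda\in(0,1/2]$ with $\lambda^\kappa\le\beta$.

There is an absorbing, observed terminal state. From every other state it is entered with probability $1-\beta/\alpha$, so the effective discount factor is $\beta$. A nonterminal state consists of two $k$-bit registers $a_1,a_2$, an output bit $c$, and a flag in $\{0,1,2\}$. If the system does not terminate, the four controls act as follows.

- A *shift control* $u\in\{1,2\}$ fills $a_u$ with fresh uniform bits, and the first of these is observed. It also shifts the other register $a_{\bar u}$, where $\bar u=3-u$. The last bit of that register becomes $c$, and a fresh bit enters its first position.
- A *guess control* names a value for the current $c$. It replaces all $2k+1$ bits by fresh ones and reveals nothing about them.

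The flag is unobserved, and its transitions do not depend on the bits. Flags 0 and 2 move to 0. Flag 1 remains 1 with probability $\lambda$. Otherwise it moves to 2 if the control is 2, and to 0 under any other control.

The nominal stage cost $g^0$ is the sum of three terms, and is zero at the terminal state:

- $-1$ for a correct guess and $2$ for an incorrect one;
- $1$ if the flag is 1 and the control is 1;
- $8$ if the flag is 2.

Let $b^\circ$ and $b^\bullet$ be the beliefs with uniform bits and with flags 0 and 1, respectively. Put $b(p)=(1-p)b^\circ+pb^\bullet$. The initial belief is $b(p_0)$, where $p_0>0$ will be small.

*The optimal controls.* Let $S$ be the set of beliefs reachable from $b^\circ$. Each nonterminal belief in $S$ has flag 0, fixes some bits, and is uniform on the others. Thus $S$ is finite, and all its probabilities are multiples of $2^{-(2k+1)}$.

For nonterminal $b\in S$, let $d(b)$ be the least number of shift controls needed to make $c$ known. We have $d(b^\circ)=k+1$, and either shift control reduces this to $k$. At any other nonterminal belief in $S$, the last control was a shift $v$, and the first bit of $a_v$ is known. If $c$ is not known, there are two possibilities.

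- Register $a_{\bar v}$ has a known bit, in a position $j\ge2$. Then $d=k+1-j$. Control $v$ reduces $d$ by one, whereas $\bar v$ leads to $d=k-1$.
- Register $a_{\bar v}$ has no known bit. Then $d=k$. Control $\bar v$ reduces $d$ by one, whereas $v$ leaves it unchanged.

So exactly one shift control reduces $d$ when $1\le d\le k$. A guess leads back to $b^\circ$, and it has expected cost $1/2$ when $c$ is unknown. Substitution in Bellman's equation on $S$ now gives
$$J^*_{g^0}(b)=-\frac{\beta^{d(b)}}{1-\beta^{k+2}}.$$
The minimizing controls are the shifts that reduce $d$ when $d\ge1$, and the correct guess when $d=0$. All other controls are strictly worse.

Because $S$ is finite and $Q$ is continuous in $(g,b)$, these other controls remain worse by a fixed positive amount for all $g$ near $g^0$ and all beliefs near the nonterminal members of $S$. Every nonterminal belief reachable from $b(p_0)$ is the product of the bit distribution of a member of $S$ and a flag distribution with mass at least $1-p_0$ at 0. We choose $p_0$ and the neighborhood of $g^0$ accordingly.

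It follows that, until termination, optimal policies operate in *rounds* of $k+2$ stages:
$$u,\ \underbrace{\bar u,\dots,\bar u}_{k\text{ times}},\ \text{correct guess}.$$
The same holds for $\tilde\mu_\rho$ when $\rho$ is large. The only freedom is the first control of each round, and after either choice it is optimal to complete the round. Both rounds lead from $b(p)$ to $b(p\lambda^{k+2})$.

*The tie.* The two rounds have the same termination probabilities and the same final belief. Hence, for $0\le p\le p_0$,
$$Q(b(p),2)-Q(b(p),1)=(1-p)G^\circ(g)+pG^\bullet(g).$$
Here $G^\circ$ and $G^\bullet$ are the differences between the expected discounted costs of the two rounds, started from $b^\circ$ and $b^\bullet$, respectively.

Both shift controls preserve the uniform distribution of the bits. From $b^\circ$, the unconditional distribution of the nonterminal state is therefore $b^\circ$ at every stage of either round. At the last stage, both rounds guess the actual value of $c$. By Eq. (12),
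$$G^\circ(g)=(1-\beta-\dots-\beta^k)\big(\hat g(b^\circ,2)-\hat g(b^\circ,1)\big)=0\qquad\text{for every }g.$$

When the flag is 1, control 1 has nominal cost 1. Control 2 instead causes an expected discounted cost $8\beta(1-\lambda)\ge2$ at the next stage. Thus
$$G^\bullet(g^0)=\big(8\beta(1-\lambda)-1\big)\Big(1-\sum_{t=1}^k(\beta\lambda)^t\Big)>0.$$
After shrinking the neighborhood, there is $G>0$ such that
$$Q(b^\circ,1)=Q(b^\circ,2),\qquad Q(b(p),2)-Q(b(p),1)\ge Gp.\tag{13}$$

*The lookahead policy.* Let $\rho$ be a large multiple of $2^{2k+1}$. The set $S$ lies in the grid and is closed under belief updates, so $\tilde J_\rho=J^*$ on $S$.

Suppose that $0<p<1/(2\rho)$. Each successor of $b(p)$ is within maximum-norm distance $p$ of the corresponding successor of $b^\circ$, and is therefore rounded to it. The observation probabilities do not depend on $p$. Consequently,
$$\tilde Q(b(p),u)=Q(b^\circ,u)+p\big(\hat g(b^\bullet,u)-\hat g(b^\circ,u)\big),\qquad u=1,2.$$
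The coefficient of $p$ is close to one for $u=1$ and close to zero for $u=2$. By Eq. (13), lookahead selects control 2, which is suboptimal by at least $Gp$.

Let $t$ be the least multiple of $k+2$ with $p_0\lambda^t<1/(2\rho)$. For large $\rho$ we have $p_0\lambda^t\ge\lambda^{k+2}/(2\rho)$. Also $\beta^t\ge(p_0\lambda^t)^\kappa$. Keeping only stage $t$ in Eq. (6), we obtain
$$\mathcal L(\tilde\mu_\rho)\ge\beta^tG\,p_0\lambda^t\ge G\Big(\frac{\lambda^{k+2}}{2\rho}\Big)^{1+\kappa}.$$

*General $L$.* Choose $\beta<\alpha^L$. Run the system above only when the clock reads zero, with termination probability $1-\beta/\alpha^L$. At the other stages, only the clock changes and no information is received. At those stages, let control 1 have nominal cost zero and let the other controls have nominal cost one.

Control 1 is then strictly optimal at the added stages, for all nearby costs. From $b^\circ$, these stages contribute equally to the two rounds, so $G^\circ=0$ still holds. The rest of the proof is unchanged, with $t$ counting the stages at which the clock reads zero. ∎

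## 5. Second-Order Bounds for Belief Aggregation

If the Newton property holds with constant $K$, then Eq. (4) gives
$$\mathcal L(\tilde\mu)\le\frac{K\omega^2}{(1-\alpha)^2}$$
for every feature-based aggregation scheme. The same $K$ serves all choices of features and representative beliefs.

For the nearest-neighbor scheme, the loss is $O(\rho^{-2})$. A loss of $\delta$ is thus guaranteed with $O(\delta^{-(n-1)/2})$ representative beliefs, compared with the $O(\delta^{-(n-1)})$ obtained from Eq. (1).

The margin property also improves the cost approximation itself. Suppose that the weights in Eq. (5) *interpolate*, that is,
$$\sum_{\tilde b}\psi_{b\tilde b}\,\tilde b=b\qquad\text{for all }b.\tag{14}$$
Then $\tilde J\le J^*$; see [Lov91] and [LHB25, Prop. 6]. The triangulation used in [Lov91] has mesh $O(1/\rho)$.

**Proposition 7.** Assume that the margin property holds and that $p_{ij}(u)>0$ for all $i,j,u$. There is a constant $K'$ such that every interpolating scheme with sufficiently small mesh $h$ satisfies
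$$0\le J^*(b_0)-\tilde J(b_0)\le K'h^2.$$

*Proof.* All constants below depend only on the POMDP and $b_0$. Run the aggregate system as follows. Draw $\tilde b_0$ using the weights at $b_0$. At stage $t$, apply $u_t=\tilde\mu(\tilde b_t)$, draw $z_{t+1}$ from $\hat p(\cdot\,|\,\tilde b_t,u_t)$, and draw $\tilde b_{t+1}$ using the weights at $F(\tilde b_t,u_t,z_{t+1})$. Alongside it, run the exact filter $b_{t+1}=F(b_t,u_t,z_{t+1})$.

We first show that $\|\tilde b_t-b_t\|_1=O(h)$, uniformly over stages and sample paths. By positivity, the support of $F(b,u,z)$ does not depend on $b$. The nonzero components of these beliefs, and of $b_0$, are at least some $c>0$. If $h\le c/2$, Eq. (14) implies that rounding such a belief preserves its support. It changes each nonzero component by a factor in $[1-h/c,1+h/c]$.

Rounding therefore moves the belief by at most $4h/c$ in Hilbert's projective metric, defined on a common support by
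$$d_H(b,b')=\max_{i,j}\ln\frac{b(i)b'(j)}{b'(i)b(j)}.$$
By Birkhoff's theorem [Bir57], multiplication by any of the positive transition matrices contracts this metric by a common factor $\chi<1$. Conditioning on an observation does not increase it. Hence $d_H(\tilde b_t,b_t)\le4h/(c(1-\chi))$, which proves the claim.

Since $Q$ and $J^*$ are Lipschitz and $\|\tilde J-J^*\|=O(h)$, there is $C'$ such that
$$Q(b_t,u_t)-J^*(b_t)\le C'h,\qquad|J^*(b_t)-\tilde J(\tilde b_t)|\le C'h.\tag{15}$$
Let $\tau$ be the first stage with $\Delta(b_t)\le C'h$. Before $\tau$, the control $u_t$ is the unique optimal control at $b_t$. It is therefore determined by the observations alone.

Consider an observation sequence $\zeta$ of length $t$ along which $\tau\ge t$. Let $P^*(\zeta)$ be its probability under the optimal policy in the original POMDP. The map $b\mapsto\hat p(z\,|\,b,u)F(b,u,z)$ is linear, so Eq. (14) and induction on $t$ give
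$$E\big\{\tilde b_t\,\mathbf 1\{(z_1,\dots,z_t)=\zeta\}\big\}=P^*(\zeta)\,b_t(\zeta).$$
Thus the two systems have the same distribution of observations up to $\tau$, and the same expected discounted cost before $\tau$.

Iterating Eq. (5) and Bellman's equation up to $\tau$, and subtracting, we obtain
$$J^*(b_0)-\tilde J(b_0)=E\big\{\alpha^\tau\big(J^*(b_\tau)-\tilde J(\tilde b_\tau)\big)\big\}\le C'h\,M(C'h),$$
where the inequality uses Eq. (15). The margin property completes the proof. ∎

## 6. Conclusion

At a fixed initial belief, one-step lookahead squares the approximation error in any POMDP with generic control prices of period $L$, provided $\alpha^L<1/2$. Several standard classes need no periodicity at any discount factor. Above the threshold, partial observation permits ties that no small change of the stage cost can remove, and almost the entire gain in the exponent can be lost.

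We have not settled the boundary case $\alpha^L=1/2$. Also, the transition probabilities in Prop. 6 are tuned to the discount factor. It remains open whether the Newton property holds for all $\alpha$, without periodic prices, when the transition and observation probabilities are generic as well. By Prop. 5(a), it would suffice to show that almost every such POMDP has no perfect tie.
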